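# WHEN A SEQUENTIAL DENSITY ESTIMATOR INHERITS STRONG CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X,X_1,X_2,\dots$ be independent random vectors in $R^m$ with a common density $f$, and let $K_1,K_2,\dots$ be real Borel functions on $R^m\times R^m$. They define two estimators,

$$f_n(x)=n^{-1}\sum_{j=1}^n K_n(x,X_j),\tag{1}$$

$$\hat f_n(x)=n^{-1}\sum_{j=1}^n K_j(x,X_j).\tag{2}$$

Form (1) covers kernel, histogram, orthogonal series, linear wavelet and deconvolution estimators with non-random tuning. Its sequential form (2) can be updated without the earlier observations. The classical case is

$$K_n(x,y)=h_n^{-m}K\big((x-y)/h_n\big),\qquad K\text{ a density},\quad h_n>0,\tag{3}$$

for which (2) is due to Wolverton and Wagner (1969) and Yamato (1971).

Van Ryzin (1969) gave conditions for the strong consistency of (1) in case (3). Davies (1973) adapted the proof to (2) and noticed that some of the conditions could be relaxed. Sharper consistency theorems were found by Deheuvels (1974) and Devroye (1979). Almost sure rates were obtained by Wegman and Davies (1979) and by Mokkadem, Pelletier and Slaoui (2009).

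In these papers (2) is analysed afresh, under hypotheses on the kernel and the bandwidths. They leave open the question behind Davies' observation: does the strong consistency of (1), by itself, force that of (2)? We answer it at a point and in each $L_p$ norm.

*At a point the answer is yes, with no further hypothesis, and rates are inherited as well.* Let $r_n>0$ satisfy

$$r_{[cn]}/r_n\to c^{-\rho}\quad\text{for all }c>0,\qquad\text{where }0\le\rho<1.\tag{4}$$

The choice $r_n=1$ corresponds to consistency. Theorem 1 shows that, with probability one,

$$\limsup_n\frac{|\hat f_n(x)-f(x)|}{r_n}\le\Big(\frac1{1-\rho}+2\sigma\Big)\limsup_n\frac{|f_n(x)-f(x)|}{r_n}.\tag{5}$$

Here

$$\sigma=\sum_{i\ge1}\frac1{s_i-1}=1+\frac12+\frac16+\frac1{42}+\dots=1.69103\ldots,$$

and $s_1=2$, $s_{i+1}=s_i^2-s_i+1$ is Sylvester's sequence. The constant in (5) is the best possible over all sequences $K_n$. No moments are assumed, and $K_{n+1}$ need not be related to $K_n$.

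The sequential estimator may even choose its kernels from the past data, within any classes for which (1) obeys a common bound under every non-random choice. No entropy condition is needed, in contrast with the results of Einmahl and Mason (2005) on data-dependent bandwidths in (1).

*In $L_p$ the answer depends on $p$* (Theorem 2). For $2\le p<\infty$, consistency and the rates (4) are always inherited. For $1\le p<2$, consistency is inherited if the kernels are non-negative, and can be lost otherwise.

*In the essential supremum norm it depends on the tail of the kernel* (Theorem 3). In case (3), with $f$ uniformly continuous, consistency is inherited for all bandwidths and all kernels dominated by a given decreasing radial function if and only if that function is integrable. In particular, the monotonicity condition on the Fourier transform in Davies' uniform theorem cannot simply be deleted.

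The proofs of Theorems 1 and 2 compare a sum of differently distributed terms with the sums of independent copies of each term separately. The closest inequality known to us, that of Montgomery-Smith and Pruss (2001), compares such a sum with copies of the *mixture* of its terms, which (1) does not involve. Borrowed ideas are credited where they are used.

## 2. Strong Consistency.

Throughout, $r_n$ satisfies (4) and $t_n=nr_n$. By regular variation, $\sum_{j\le n}r_j\sim t_n/(1-\rho)$. Passing to an asymptotically equivalent sequence, we may assume that $t_n$ is non-decreasing. Write

$$S_l(g)=\sum_{i=1}^l g(X_i),\qquad I_k=\{n:2^{k-1}<n\le2^k\}.$$

A sequence of positive integers is *lacunary* if $n_{k+1}\ge2n_k$. The letter $C$ denotes constants which may change from line to line.

Let $\mathcal G_1,\mathcal G_2,\dots$ be non-empty classes of Borel functions on $R^m$. A *predictable selection* is a sequence of jointly Borel functions $G_j(\,\cdot\,;X_1,\dots,X_{j-1})$ such that $G_j\in\mathcal G_j$ for all values of $X_1,\dots,X_{j-1}$. Put

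$$R_n=n^{-1}\sum_{j=1}^nG_j(X_j).$$

If $\mathcal G_n$ consists of the single function $g=K_n(x,\cdot)$, then $S_n(g)/n=f_n(x)$ and $R_n=\hat f_n(x)$.

**Pointwise:** We need four lemmas. The first is due to Montgomery-Smith (1993); see also de la Peña and Giné (1999), Theorem 1.1.5.

**LEMMA 1.** *If $g$ takes values in a separable Banach space, then for all $u>0$*
$$P\Big(\max_{l\le n}\|S_l(g)\|>30u\Big)\le9P\big(\|S_n(g)\|>u\big).$$

The second is a familiar form of the Borel–Cantelli lemma.

**LEMMA 2.** *Let the events $E_k$ be independent. Suppose that $F_k$ is independent of the $\sigma$-field generated by $E_k,E_{k+1},\dots$, and that $P(F_k)\ge1/2$ for large $k$. If almost surely only finitely many $E_k\cap F_k$ occur, then $\sum P(E_k)<\infty$.*

**PROOF.** Decompose according to the last $k\in[k_0,k_1]$ for which $E_k$ occurs. For large $k_0$ this gives
$$P\Big(\bigcup_{k=k_0}^{k_1}E_k\cap F_k\Big)\ge\frac12P\Big(\bigcup_{k=k_0}^{k_1}E_k\Big).$$
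If the series diverged, infinitely many $E_k\cap F_k$ would therefore occur with probability at least $1/2$. ∎

The third turns a single tail probability into an exponential moment. The stopping argument is the one behind the inequality of Hoffmann-Jørgensen (1974).

**LEMMA 3.** *Let $u,v>0$ and $0<q<1/2$.*

(i) *Suppose that $P(\max_{l\le N}S_l(\xi)>u)\le q$ and $\xi'\le\min(\xi,v)$. If $0<\lambda(u+v)\le\log\frac1{2q}$, then*
$$Ee^{\lambda\xi'(X)}\le\big(2e^{\lambda(u+v)}\big)^{1/N}.$$

(ii) *For $N$ consecutive indices $j$, let $\psi_j$ be selected predictably from functions $\psi$ satisfying $P(\max_{l\le N}|S_l(\psi)|>u)\le q$. Then the probability that some partial sum of the $\psi_j(X_j)$ exceeds $6u$ is at most $6q$.*

**PROOF.** (i) When $S_l(\xi')$ first exceeds $u$, it is at most $u+v$. By the strong Markov property and induction,
$$P\Big(\max_{l\le N}S_l(\xi')>i(u+v)\Big)\le q^i.$$
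Hence
$$\big(Ee^{\lambda\xi'(X)}\big)^N=Ee^{\lambda S_N(\xi')}\le\sum_{i\ge0}q^ie^{\lambda(i+1)(u+v)}\le2e^{\lambda(u+v)}.$$

(ii) A term larger than $2u$ forces $\max_l|S_l(\psi)|>u$. Thus $NP(\psi(X)>2u)\le-\log(1-q)\le2q$, and outside an event of probability $2q$ no $\psi_j(X_j)$ exceeds $2u$.

Apply (i) to $\psi'=\min(\psi,2u)$, with $v=2u$ and $3\lambda u=\log\frac1{2q}$. This gives $Ee^{\lambda\psi'(X)}\le q^{-1/N}$. By the maximal inequality for non-negative supermartingales, some partial sum of the $\psi_j'(X_j)$ exceeds $6u$ with probability at most $q^{-1}e^{-6\lambda u}=4q$. ∎

The fourth is the source of $\sigma$. The same extremal problem occurs in bin packing (Lee and Lee (1985)).

**LEMMA 4.** *If integers $2\le i_1\le\dots\le i_d$ satisfy $\sum 1/i_l<1$, then*
$$1+\sum_l\frac1{i_l(i_l-1)}\le\sigma.$$

**PROOF.** From $s_{l+1}-1=s_l(s_l-1)$ we get
$$1-\sum_{k<l}\frac1{s_k}=\frac1{s_l-1},\qquad \sigma=1+\sum_{l\ge1}\frac1{s_l(s_l-1)}.$$
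So we may suppose that there is a first $l$ with $i_l\ne s_l$. Then $\sum_{k\ge l}1/i_k<1/(s_l-1)$, which forces $i_l\ge s_l+1$. Therefore
$$\sum_{k\ge l}\frac1{i_k(i_k-1)}\le\frac1{s_l}\sum_{k\ge l}\frac1{i_k}<\frac1{s_l(s_l-1)}.\qquad∎$$

**THEOREM 1.** *Let the $\mathcal G_n$ be classes of real Borel functions, and let $\theta$ and $a\le b$ be real numbers. Suppose that for every lacunary sequence $n_k$ and every non-random choice of $g_k\in\mathcal G_{n_k}$, with probability one,*

$$\text{all limit points of }\ \big(S_{n_k}(g_k)/n_k-\theta\big)/r_{n_k}\ \text{ in }[-\infty,\infty]\text{ lie in }[a,b].\tag{6}$$

*Then for every predictable selection, with probability one,*

$$\frac a{1-\rho}-\sigma(b-a)\le\liminf_n\frac{R_n-\theta}{r_n}\le\limsup_n\frac{R_n-\theta}{r_n}\le\frac b{1-\rho}+\sigma(b-a).\tag{7}$$

*For each $a<b$ and each sequence satisfying (4), $\sigma$ cannot be replaced by a smaller number on either side of (7). This is so even if each $\mathcal G_n$ consists of one bounded function and (6) holds along the sequence of all integers.*

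The upper limit on the right of (5) is almost surely constant, by the Hewitt–Savage law. So (5) and its sharpness follow on taking $a=-b$ and $\theta=f(x)$.

**PROOF.** Subtracting $\theta$ from every function, we assume $\theta=0$. By a change of sign it is enough to treat the upper bound.

*Step 1. Centering.* For $g\in\mathcal G_n$, let $c=c(n,g)$ be the point of $[a,b]$ nearest to the smallest median of $S_n(g)/t_n$. Put $\xi=g-cr_n$. We claim that

$$\sup_{g\in\mathcal G_n}P\Big(\max_{l\le n}|S_l(\xi)|>\delta t_n\Big)\to0\qquad\text{for every }\delta>0.\tag{8}$$

By Lemma 1 it suffices to prove this with $|S_n(\xi)|$ in place of the maximum. If that failed, the probabilities would stay bounded away from zero along some lacunary $n_k$ and some $g_k\in\mathcal G_{n_k}$.

By (6), a subsequence of $S_{n_k}(g_k)/t_{n_k}$ converges in law to a distribution on $[a,b]$. A limit of sums of $n_k\to\infty$ independent identically distributed terms is infinitely divisible, and a bounded infinitely divisible law is a point mass (Feller (1971), Chapters VI and XVII). The numbers $c(n_k,g_k)$ then converge to that point along the subsequence, a contradiction.

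*Step 2. Summable tails.* Fix $0<\varepsilon<1/2$. Put $N_n=[(1-\varepsilon)n]$ and $d=d(n,g)=b-c+\varepsilon$, and define
$$q(n,g)=P\Big(\max_{l\le N_n}S_l(\xi)>dt_n\Big),\qquad q_k=\sup\{q(n,g):n\in I_k,\ g\in\mathcal G_n\}.$$
We show that $\sum q_k<\infty$.

Choose $n_k\in I_k$ and $g_k\in\mathcal G_{n_k}$ with $q(n_k,g_k)\ge q_k/2$, and let $\xi_k,d_k$ correspond to them. Write $S_{n_k}(\xi_k)=U_k+V_k$, where $V_k$ consists of the last $N_{n_k}$ terms. Set
$$E_k=\{V_k>(d_k-\varepsilon/4)t_{n_k}\},\qquad F_k=\{U_k\ge-\varepsilon t_{n_k}/4\}.$$

Restrict $k$ to one residue class modulo $M_0$, where $2^{1-M_0}\le\varepsilon$. Then $n_{k-M_0}\le\varepsilon n_k\le n_k-N_{n_k}$. So the sequence is lacunary and the independence required in Lemma 2 holds. By (8), $P(F_k)\to1$. On $E_k\cap F_k$ we have $S_{n_k}(g_k)>(b+\varepsilon/2)t_{n_k}$, which by (6) happens only finitely often. Hence $\sum P(E_k)<\infty$.

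Now stop the partial sums of $V_k$ when they first exceed $d_kt_{n_k}$. For large $k$, (8) shows that the remaining terms add up to at least $-\varepsilon t_{n_k}/4$ with conditional probability at least $1/2$. Thus $P(E_k)\ge q(n_k,g_k)/2\ge q_k/4$. Adding over the residue classes gives $\sum q_k<\infty$.

*Step 3. One observation.* Fix $A>1$, let $n$ be large, and consider $n/A<j\le n$ and $g\in\mathcal G_j$. Here $c,d,\xi$ refer to the pair $(j,g)$, and constants do not depend on $n,j,g$. Put
$$D=b-a+2\varepsilon,\qquad T=Dt_n,\qquad \pi_n=n^{-1}+\max\{q_k:I_k\cap(n/A,n]\ne\emptyset\}.$$
Then $T\ge(d+\varepsilon)t_j$, $q(j,g)\le\pi_n$ and $\pi_n\to0$. Since $t_n/t_j$ is bounded, there is a fixed integer $i_0$ with $T/i_0\le\varepsilon t_j$. We claim that

$$P(\xi(X)>T/i)\le Cn^{-1}\pi_n^{1/i},\qquad1\le i\le i_0.\tag{9}$$

Form $i$ consecutive groups of $L=[N_j/i]$ observations. Call a group successful if exactly one of its values of $\xi$ exceeds $T/i$ and the others add up to at least $-\varepsilon t_j/i$. By (8), for large $n$ a group is successful with probability at least $\frac12LP(\xi(X)>T/i)$.

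If all the groups are successful, their total exceeds $T-\varepsilon t_j\ge dt_j$. Hence $\big(\frac12LP(\xi(X)>T/i)\big)^i\le\pi_n$, which proves (9).

If $\xi>T/i_0$, let $\omega=1/i$, where $i$ is the least positive integer with $\xi>T/i$. Otherwise let $\omega=0$. Also put
$$\xi'=\xi\,1\{\omega=0\},\qquad \mu=(d+\varepsilon)t_j/N_j,\qquad \Lambda=\log\frac1{2\pi_n}.$$
By (9), $E\big[e^{\Lambda\omega(X)}1\{\omega(X)>0\}\big]\le C/n$. Lemma 3(i), with $u=dt_j$, $v=\varepsilon t_j$ and $\lambda=\Lambda/T$, gives
$$Ee^{\Lambda(\xi'(X)-\mu)/T}\le2^{1/N_j}\le1+C/n.$$
Since $\xi'-\mu<0$ wherever $\omega>0$, we obtain

$$Ee^{\Lambda\omega(X)}\le1+C/n,\qquad E\exp\Big\{\Lambda\Big(\omega(X)+\frac{\xi'(X)-\mu}T\Big)\Big\}\le1+C/n.\tag{10}$$

*Step 4. One window.* Apply Step 3 to $g=G_j$, conditionally on the past. Write $c_j,\mu_j$ for the resulting constants and $\xi_j,\xi_j',\omega_j$ for the values of the functions at $X_j$. Fix an integer $u$ with $n/A\le u<n$.

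By (10) and the supermartingale maximal inequality, outside an event of probability $Ce^{-\Lambda}\le C\pi_n$ we have, for all $u<v\le n$,
$$\sum_{u<j\le v}\omega_j<1,\qquad\sum_{u<j\le v}\Big(\omega_j+\frac{\xi_j'-\mu_j}T\Big)<1.$$
Let $1/i_l$ be the non-zero values of $\omega_j$ in these sums. The first inequality shows that each $i_l\ge2$, and the corresponding $\xi_j$ is then at most $T/(i_l-1)$. The second inequality and Lemma 4 give
$$\sum_{u<j\le v}(\xi_j-\mu_j)\le T\Big(\sum_l\frac1{i_l-1}+1-\sum_l\frac1{i_l}\Big)\le\sigma T.$$

For large $j$ we have $j/N_j\le1+2\varepsilon$. Hence $c_jr_j+\mu_j\le b_\varepsilon r_j$, where $b_\varepsilon=b+2\varepsilon+2\varepsilon D$. Thus, with probability at least $1-C\pi_n$,

$$\sum_{u<j\le v}\big(G_j(X_j)-b_\varepsilon r_j\big)\le\sigma Dt_n\qquad\text{for all }u<v\le n.\tag{11}$$

*Step 5. Adding the windows.* Let $v_k=[(1+\varepsilon)^k]$ and fix an integer $M\ge1$. Use (11) with $A=2(1+\varepsilon)^M$, $n=v_k$ and $u=v_{k-M}$. Each $I_l$ meets a bounded number of the intervals $(v_k/A,v_k]$, so $\sum_k\pi_{v_k}<\infty$. Almost surely, therefore, (11) holds for all large $k$. For $v_{k-1}<n\le v_k$ this yields
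$$nR_n\le O(1)+b_\varepsilon\sum_{j\le n}r_j+\sigma D\big(t_{v_k}+t_{v_{k-M}}+t_{v_{k-2M}}+\cdots\big).$$
Since $t_{v_k}/t_{v_{k-1}}\to\gamma=(1+\varepsilon)^{1-\rho}>1$,
$$\limsup_n\frac{R_n}{r_n}\le\frac{b_\varepsilon}{1-\rho}+\frac{\sigma D\gamma}{1-\gamma^{-M}}.$$
Letting $M\to\infty$ and then $\varepsilon\to0$ proves (7).

*Step 6. Sharpness.* Fix an integer $L\ge1$, and choose $\alpha>1$ with $\alpha\sum_{i\le L}1/s_i<1$. For large $k$, divide the last $L[2^k/\log k]$ elements of $I_k$ into equal parts $J_{k1},\dots,J_{kL}$. Choose sets $A_{ki}$ with $P(X\in A_{ki})=2^{-k}k^{-\alpha/s_i}$. Let $\mathcal G_n=\{g_n\}$, where
$$g_n=ar_n+\frac{(b-a)t_n}{s_i-1}1_{A_{ki}}\quad\text{for }n\in J_{ki},\qquad g_n=br_n\quad\text{for all other }n.$$

The probability that $A_{ki}$ contains at least $s_i$ of the first $2^k$ observations is at most $k^{-\alpha}$. So almost surely $a\le S_n(g_n)/t_n\le b$ for all large $n$.

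Now consider the event that for every $i\le L$ some $j\in J_{ki}$ has $X_j\in A_{ki}$. Its probability is asymptotic to $(\log k)^{-L}k^{-\alpha\sum_{i\le L}1/s_i}$, which is not summable. These events are independent, so almost surely infinitely many occur. For such $k$ and $n=2^k$,
$$\frac{R_n}{r_n}\ge\frac b{1-\rho}+(b-a)\sum_{i\le L}\frac1{s_i-1}-o(1).$$
As $L$ is arbitrary, $\sigma$ cannot be lowered. ∎

Only lacunary sample sizes enter (6). This explains Davies' observation: a condition which serves only to control (1) between such sizes is not needed for (2). In the following sense, nothing more can be dropped.

**COROLLARY.** *Suppose that $\mathcal G_n$ is the same for all $n$ in each $I_k$. Then the following are equivalent.*

(i) *The hypothesis of Theorem 1 holds with $a=b=0$.*

(ii) *$R_n-\theta=o(r_n)$ almost surely for every predictable selection.*

(iii) *$R_n-\theta=o(r_n)$ almost surely for every non-random selection.*

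**PROOF.** Only (iii)⇒(i) remains, and we take $\theta=0$. A lacunary sequence meets each block $I_l$ at most once. Use $g_k$ throughout the block containing $n_k$, and let $L_k\ge n_k/2$ be the length of that block.

The block sums are independent and almost surely $o(t_{n_k})$. Hence $\sum_kP(|S_{L_k}(g_k)|>\varepsilon t_{n_k})<\infty$ for every $\varepsilon>0$. By Lemma 1, $\sum_kP(|S_{n_k}(g_k)|>60\varepsilon t_{n_k})<\infty$, which gives (i). ∎

**REMARK 1.** Let $K$ be a bounded density with $\|u\|^mK(u)\to0$ at infinity, and let $f$ be continuous at $x$. Let $\mathcal G_n$ consist of the kernels (3) at $x$ with bandwidths in $[h_n,h_n']$, where $h_n'\to0$, $h_n$ decreases and $\sum n^{-2}h_n^{-m}<\infty$.

The biases tend to zero. The variances are $O(n^{-1}h_n^{-m})$, which is summable along lacunary sequences. So Theorem 1 yields Davies' pointwise theorem, and it does so for every predictable bandwidth in this range.

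**REMARK 2.** Convergence in probability is *not* inherited. For $n\ge3$ let $g_n=n^21_{A_n}$, with $P(X\in A_n)=1/(n\log n)$. Then $P(S_n(g_n)\ne0)\to0$. But $R_n\ge1$ whenever $X_j\in A_j$ for some $\sqrt n\le j\le n$, and the probability of this tends to $1/2$.

Nor can independence be weakened to one-dependence. Take $X_j=(U_j,U_{j+1})$, with $U_j$ independent and uniform on $[-1,1]$, and $g_n(u,v)=(-1)^nn^{3/4}(v-u)$. Then $|S_n(g_n)|/n\le2n^{-1/4}$, while $R_n$ is asymptotically normal with variance of order $n^{1/2}$.

**Integrated:** Here $\|\cdot\|_p$ is the norm of $L_p=L_p(R^m)$, and the members of $\mathcal G_n$ are Borel maps from $R^m$ into $L_p$. The estimators (1) and (2) correspond to the map $y\mapsto K_n(\cdot,y)$.

**THEOREM 2.** *Let $1\le p<\infty$ and $f\in L_p$. Suppose that for every lacunary $n_k$ and every non-random choice of $g_k\in\mathcal G_{n_k}$, with probability one,*

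$$\limsup_k\|S_{n_k}(g_k)/n_k-f\|_p/r_{n_k}\le b<\infty.\tag{12}$$

(i) *If $p\ge2$, every predictable selection satisfies $\limsup\|R_n-f\|_p/r_n\le Cb$ almost surely, where $C$ depends only on $p$ and $\rho$.*

(ii) *If $p<2$, $r_n=1$, $b=0$ and all the maps take non-negative values, every predictable selection satisfies $\|R_n-f\|_p\to0$ almost surely.*

(iii) *For each $p<2$, statement (ii) is false without non-negativity.*

**PROOF.** Fix $b'>b$ and write $\xi=g-f$. We first show that there is a summable positive sequence $q_k$ with

$$P\Big(\max_{l\le n}\|S_l(\xi)\|_p>1860\,b't_n\Big)\le q_k\qquad(n\in I_k,\ g\in\mathcal G_n).\tag{13}$$

Choose any $n_k\in I_k$ and $g_k\in\mathcal G_{n_k}$, and restrict $k$ to one parity. Write $S_{n_k}(\xi_k)=U_k+V_k$, where $U_k$ contains the first $[n_k/2]$ terms. By (12) and Lemma 1, $P(\|U_k\|_p\le30b't_{n_k})\to1$. By (12) and Lemma 2, it follows that $\sum P(\|V_k\|_p>31b't_{n_k})<\infty$.

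Lemma 1, applied to each half, bounds the probability in (13) for $(n_k,g_k)$ by $18P(\|V_k\|_p>31b't_{n_k})$. Since the choices were arbitrary, (13) follows.

Fix a large $k$, and put $N=2^{k-1}$ and $T=1860\,b't_{2^k}$. For $g\in\mathcal G_j$ with $j\in I_k$, let
$$Q=\Big(\sum_{i\le N}\xi(X_i)^2\Big)^{1/2}\in L_p.$$
We claim that, outside an event of probability $Cq_k$,

$$\max_{l\le N}\|S_l(\xi)\|_p\le T,\qquad\|Q\|_p\le CT,\tag{14}$$

with $C$ depending only on $p$.

Let $W=\sum_{i\le N}\eta_i\xi(X_i)$, where the $\eta_i$ are independent random signs. Given the signs, $W$ is the difference of two sums, each distributed as some $S_l(\xi)$ with $l\le N$. Hence $P(\|W\|_p>2T)\le2q_k$.

Given the observations, the inequalities of Khintchine and Minkowski show that $\|W\|_p^p$ has mean at least $\|Q\|_p^p/C$ and second moment at most $C\|Q\|_p^{2p}$. By the Paley–Zygmund inequality, $\|W\|_p\ge\|Q\|_p/C$ with conditional probability at least $1/C$. This proves (14).

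(i) For real $z,y$ and $p\ge2$,
$$|z+y|^p\le|z|^p+p|z|^{p-2}zy+C\big(|z|^{p-2}y^2+|y|^p\big).$$
For $z\in L_p$ let $\Phi(z)=(1+\|z\|_p^p)^{1/p}$. By concavity of the $p$th root,
$$\Phi(z+y)-\Phi(z)\le\psi_z(y):=\Phi(z)^{1-p}\int\big(|z|^{p-2}zy+C|z|^{p-2}y^2+C|y|^p\big).$$
We have $\Phi(z)\ge\max(1,\|z\|_p)$ and $\sum_{i\le N}|\xi(X_i)|^p\le Q^p$. So Hölder's inequality gives, for every $z$ and every $l\le N$,
$$\Big|\sum_{i\le l}\psi_z\big(\xi(X_i)/T\big)\Big|\le\frac{\|S_l(\xi)\|_p}T+C\frac{\|Q\|_p^2}{T^2}+C\frac{\|Q\|_p^p}{T^p}.$$
On the event (14) this is at most a constant.

For $j\in I_k$ put $y_j=(G_j(X_j)-f)/T$ and $z_j=\sum_{N<i\le j}y_i$, with $z_N=0$. The real functions $\psi_{z_{j-1}}\big((G_j(\cdot)-f)/T\big)$ are selected predictably, so Lemma 3(ii) applies to them. Outside an event of probability $Cq_k$,
$$\|z_v\|_p\le\Phi(z_v)\le1+\sum_{N<j\le v}\psi_{z_{j-1}}(y_j)\le C\qquad(v\in I_k).$$
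By the Borel–Cantelli lemma, almost surely
$$n\|R_n-f\|_p\le O(1)+Cb'\sum_{l\le k}t_{2^l}\qquad(n\in I_k).$$
The last sum is asymptotic to $2^{1-\rho}(1-2^{\rho-1})^{-1}t_{2^{k-1}}$. Letting $b'\downarrow b$ proves (i).

(ii) Choose a strictly positive $w\in L_p$ with $w\ge f$. Put
$$\varphi(z)=(w^2+z^2)^{p/2}-w^p,\qquad\Phi(z)=\int\varphi(z).$$
We have $|\varphi'(z)|\le p|z|^{p-1}$ and $0\le\varphi''(z)\le p(w^2+z^2)^{p/2-1}$. Consequently

$$\varphi(z+y)\le\varphi(z)+\varphi'(z)y+C\min(w^{p-2}y^2,|y|^p).\tag{15}$$

By homogeneity, $|z|^p\le\eta w^p+C_\eta\varphi(z)$ for every $\eta>0$. So, given $0<\delta<1$, there is $\delta'>0$ such that $\Phi(z)\le\delta'$ implies $\|z\|_p\le\delta$.

If $\|z\|_p\le1$, let $\psi_z(y)$ be the integral of the last two terms of (15). Otherwise let $\psi_z=0$. Put $y_i=\xi(X_i)/N$, $\bar S=\sum_{i\le N}y_i$ and $\bar Q=Q/N$. Non-negativity gives $\sum_{i\le N}|y_i|\le|\bar S|+2w$. Hence, pointwise,
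$$\sum_{i\le N}\min(w^{p-2}y_i^2,|y_i|^p)\le\min\big(w^{p-2}\bar Q^2,(|\bar S|+2w)^p\big)\le C\big(\bar Q^p+|\bar S|^p\big).$$
For the last step, use the first entry of the minimum where $\bar Q\le w$, and the second elsewhere.

Here $T/N=3720b'$, and $b'>0$ may be taken as small as we please. On the event (14) we therefore have
$$\max_{l\le N}\Big|\sum_{i\le l}\psi_z(y_i)\Big|\le Cb'\le\delta'/6$$
for every $z$.

Now let $z_v=N^{-1}\sum_{N<j\le v}(G_j(X_j)-f)$. By Lemma 3(ii), outside an event of probability $Cq_k$,
$$\sum_{N<j\le v}\psi_{z_{j-1}}(z_j-z_{j-1})\le\delta'\qquad(v\in I_k).$$
Induction on $v$, using (15), gives $\Phi(z_v)\le\delta'$ and $\|z_v\|_p\le\delta$ throughout $I_k$. Adding the blocks gives $\limsup\|R_n-f\|_p\le2\delta$ almost surely, and $\delta$ is arbitrary.

(iii) Let $e_n\in L_p$ have norm one and disjoint supports. Let $\chi$ be a function with $P(\chi(X)=\pm1)=1/2$. Take $g_n(y)=f+n^\alpha\chi(y)e_n$, where $1-1/p<\alpha<1/2$. Then $\|S_n(g_n)/n-f\|_p=n^{\alpha-1}|S_n(\chi)|\to0$ almost surely, whereas
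$$\|R_n-f\|_p=n^{-1}\Big(\sum_{j\le n}j^{\alpha p}\Big)^{1/p}\to\infty.\qquad∎$$

**Uniform:** From now on the kernels have the form (3), with non-random bandwidths. The norm $\|\cdot\|_\infty$ is the essential supremum, and $|A|$ is the Lebesgue measure of $A$.

For a bounded Borel function $F$, let $F^*(x)$ be the limit of the essential suprema of $F$ over balls shrinking to $x$, and let $F_*=-(-F)^*$. Then $F_*\le F\le F^*$ almost everywhere.

The next lemma uses Steinhaus' argument from the continuity of convolutions. A related connection between translates of a function and Riemann measurability appears in Talagrand (1982).

**LEMMA 5.** *Let $F,G$ be bounded Borel functions on $R^m$. For almost every $y$,*
$$\big(F+G(\cdot-y)\big)^*\ge F^*+G^*(\cdot-y)\quad\text{almost everywhere.}$$

**PROOF.** Write $\bar A$ for the set of points all of whose neighbourhoods meet $A$ in positive measure. Fix rationals $s,t$, and let $A=\{F>s\}$ and $B=\{G>t\}$.

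Let $U$ be an open ball, and let $Y$ be a bounded Borel set of points $y$ with $|U\cap A\cap(B+y)|=0$. Then
$$\iint1_{U\cap A}(x)\,1_Y(y)\,1_B(x-y)\,dx\,dy=0.$$
The continuous function $1_Y*1_B$ vanishes almost everywhere on $U\cap A$, and hence everywhere on $U\cap\bar A$. So $A$ may be replaced by $\bar A$ in the integral. The same argument in the variable $x-y$ then replaces $B$ by $\bar B$.

Let $U$ run over the rational balls. It follows that, for almost every $y$, the set $\bar A\cap(\bar B+y)$ is contained in $\overline{A\cap(B+y)}$ up to a null set. The former set contains all $x$ with $F^*(x)>s$ and $G^*(x-y)>t$. On the latter, $(F+G(\cdot-y))^*\ge s+t$. Varying $s$ and $t$ finishes the proof. ∎

**THEOREM 3.** *Let $H:[0,\infty)\to(0,\infty)$ be non-increasing. Call $K$ dominated if $K(u)\le CH(\|u\|)$ for some $C$.*

(i) *Suppose that $\int H(\|u\|)\,du<\infty$. Let $K$ be a dominated density, $f$ a uniformly continuous density, and $h_n$ any positive numbers. If $\|f_n-f\|_\infty\to0$ almost surely, then $\|\hat f_n-f\|_\infty\to0$ almost surely.*

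(ii) *Suppose that $\int H(\|u\|)\,du=\infty$, and let $h_n=n^{-1/\beta}$ for an integer $\beta>2m$. There is a dominated, infinitely differentiable density $K$, with integrable Fourier transform and with $\|u\|^mK(u)\to0$ at infinity, such that for every uniformly continuous density $f$, almost surely,*
$$\|f_n-f\|_\infty\to0\qquad\text{and}\qquad\|\hat f_n\|_\infty\to\infty.$$

**PROOF.** (i) We show that the hypothesis forces conditions of the kind studied by Bertrand-Retali (1978) for (1), and that these suffice for (2).

Devroye (1983) proved that if $K$ is a density and $\|f_n-f\|_1\to0$ in probability for some $f$, then $h_n\to0$ and $nh_n^m\to\infty$. By Scheffé's theorem this applies here.

*Step 1. $K^*=K_*$ almost everywhere.* Each $X_j$ has a density, so Lemma 5 may be applied successively to the terms of $f_n$ and of $-f_n$. As $f$ is continuous, almost surely
$$\frac1{nh_n^m}\sum_{j\le n}(K^*-K_*)\Big(\frac{x-X_j}{h_n}\Big)\le f_n^*(x)-(f_n)_*(x)\le2\|f_n-f\|_\infty$$
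for almost every $x$. Choose $R$ with $P(\|X\|\le R)>0$, integrate over $\|x\|\le2R$, and let $n\to\infty$. This gives $P(\|X\|\le R)\int(K^*-K_*)=0$.

*Step 2. $nh_n^m/\log n\to\infty$.* Let $K'$ be the convolution of $K$ with the uniform density on the unit ball, and let $f_n'$ be the estimator (1) built from $K'$. It is a local average of $f_n$, so $\sup_x|f_n'(x)-f(x)|\to0$ almost surely.

Suppose that $nh_n^m\le A\log n$ along a subsequence, to which we restrict $n$. Choose $R$ with $\int_{\|u\|\le R}K'\ge1/2$, and a ball on which $f\ge c>0$. This ball contains $N\ge n/(C\log n)$ disjoint balls $B_i$ of radius $Rh_n$, with centres $x_i$. Put
$$p_i=\int_{B_i}f\le Ch_n^m,\qquad f^{(i)}=\frac{(1+\varepsilon1_{B_i})f}{1+\varepsilon p_i}.$$

Under sampling from $f^{(i)}$, the variable $f_n'(x_i)$ has mean at least $f(x_i)+c\varepsilon/2-o(1)$ and variance $O(n^{-1}h_n^{-m})$, uniformly in $i$. So the event $\{\sup|f_n'-f|>c\varepsilon/4\}$ has probability tending to one under the equal mixture of these $N$ sampling laws.

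Their likelihood ratios $L_i$ with respect to sampling from $f$ satisfy
$$EL_iL_l=\Big(\frac{1+\varepsilon p_i+\varepsilon p_l}{(1+\varepsilon p_i)(1+\varepsilon p_l)}\Big)^n\le1\quad(i\ne l),\qquad EL_i^2\le(1+\varepsilon^2p_i)^n\le n^{1/2},$$
the last bound holding for a small fixed $\varepsilon$. Hence $E(N^{-1}\sum L_i-1)^2\le n^{1/2}/N\to0$. The same event therefore has probability tending to one under $f$, a contradiction.

*Step 3. Convergence of (2).* For $L\ge\|K\|_\infty$ define
$$K^+(u)=\operatorname*{ess\,sup}_v\big(K(v)-L\|u-v\|\big),\qquad K^-(u)=\operatorname*{ess\,inf}_v\big(K(v)+L\|u-v\|\big).$$
These functions are non-negative and Lipschitz, and they enclose $K$ almost everywhere. They are bounded by the integrable function $CH((\|u\|-1)_+)$, and they tend to $K^*$ and $K_*$ as $L\to\infty$. By Step 1, $\int K^\pm\to1$.

The corresponding estimators $\hat f_n^\pm$ enclose $\hat f_n$ almost everywhere, and $E\hat f_n^\pm\to f\int K^\pm$ uniformly. It remains to show, for fixed $L$, that $Z_n=\hat f_n^\pm-E\hat f_n^\pm$ tends to zero uniformly.

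By Step 2, the $n$ independent terms of $\hat f_n^\pm(x)$ are bounded by some $w_n=o(1/\log n)$. Their total variance is $V(x)\le w_nE\hat f_n^\pm(x)$. For $\lambda=A\log n$ with $A$ fixed, and for large $n$, the inequality $e^y\le1+y+y^2$ $(|y|\le1)$ gives
$$E\big(\cosh\lambda Z_n(x)-1\big)\le\lambda^2V(x)e^{\lambda^2V(x)}.$$
The right side has integral at most $n^{o(1)}$. So the expected measure of $\{|Z_n|>\varepsilon\}$ is at most $n^{-A\varepsilon+o(1)}$.

The Lipschitz constant of $Z_n$ is $O(n^2)$. Hence $P(\sup|Z_n|>2\varepsilon)\le n^{2m-A\varepsilon+o(1)}$, which is summable for large $A$. This proves (i).

(ii) Since $\sum_l2^{lm}H(2^{l+3})=\infty$, we can choose numbers $e_l$ with
$$0<e_l\le\min\big(1,2^{lm}H(2^{l+3})\big),\qquad e_l\to0,\qquad\sum e_l=\infty.$$
Take a smooth function $0\le w\le1$ which equals one on $1\le\|u\|\le4$ and vanishes outside $1/2\le\|u\|\le8$. For frequencies $\lambda_l\ge1$ to be chosen, put
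$$K(u)=c_0\sum_{l\ge1}e_l2^{-lm}w(2^{-l}u)\cos^{2\cdot4^l}(\lambda_lu_1).$$

The mean of $\cos^{2\cdot4^l}$ over a period is $O(2^{-l})$. So the sum is integrable, and $c_0>0$ can be chosen to make $K$ a density. At most five terms are non-zero at any point. Thus $K$ is smooth and dominated, and $\|u\|^mK(u)\to0$.

Each power of the cosine is a convex combination of characters. So the Fourier transform of the $l$th term has $L_1$ norm $O(2^{-lm})$, and the Fourier transform $\kappa$ of $K$ is integrable.

Let $\phi_n$ and $\phi$ be the empirical and true characteristic functions. By Fourier inversion,
$$\|f_n-Ef_n\|_\infty\le(2\pi)^{-m}\int|\phi_n(t)-\phi(t)|\,|\kappa(h_nt)|\,dt.$$
For every $q\ge2$, the $q$th moment of the right side is $O(n^{q(m/\beta-1/2)})$. This is summable for large $q$, and $Ef_n\to f$ uniformly. Hence $\|f_n-f\|_\infty\to0$ almost surely, whatever the $\lambda_l$.

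We now choose the frequencies. Let $L(n)=[\frac12\log_2(1/h_n)]$. Take non-decreasing integers $l(n)\to\infty$, with $l(1)=1$, growing so slowly that
$$\Sigma_n=\sum_{l(n)\le l\le L(n)}e_l\to\infty.$$
Put $\nu_l=\max\{n:l(n)\le l\}$.

The numbers $1/h_j=j^{1/\beta}$, with $j$ square-free, are linearly independent over the rationals (Besicovitch (1940)). By Kronecker's theorem and compactness of the torus, there are $T_l,\tau_l>0$ with the following property. For any phases $\theta_j$, every interval of length $T_l$ contains an interval of length $\tau_l$ on which
$$\cos^{2\cdot4^l}(t/h_j-\theta_j)\ge1/2\qquad\text{for all square-free }j\le\nu_l.$$
Choose the $\lambda_l$ successively so that $T_l/\lambda_l\le h_{\nu_l}$ and, for $l\ge2$, also $T_l/\lambda_l\le\tau_{l-1}/\lambda_{l-1}$.

Fix $x_0$ with $f(x_0)>0$. Given $n$ and the sample, choose nested intervals for the first coordinate of $x$, one for each $l=l(n),\dots,L(n)$, starting inside an interval of length $h_n$. This produces a point $x$ with $\|x-x_0\|\le h_n$ and
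$$\cos^{2\cdot4^l}\big(\lambda_l(x-X_j)_1/h_j\big)\ge1/2$$
for all these $l$ and all square-free $j\le n$. Consequently $\hat f_n(x)\ge c_0Y_n/2$, where
$$Y_n=\frac1n\sum_{\substack{n/2<j\le n\\ j\text{ square-free}}}\ \sum_{l=l(n)}^{L(n)}\frac{e_l}{(2^lh_j)^m}\,1\Big\{2\le\frac{\|x_0-X_j\|}{2^lh_j}\le3\Big\}.$$

The shells in this sum shrink to $x_0$, and the square-free integers have positive density. Hence $EY_n\ge\Sigma_n/C\to\infty$. The terms indexed by $j$ are independent and lie in $[0,n^{-1/2}]$, so Chernoff's bound gives
$$P(Y_n\le EY_n/2)\le\exp(-n^{1/2}EY_n/8).$$
Thus $Y_n\to\infty$ almost surely. Since $\hat f_n$ is continuous, $\|\hat f_n\|_\infty\to\infty$ almost surely. ∎

The kernel and bandwidths in (ii) satisfy every hypothesis of Theorem 2 of Davies (1973) except the monotonicity of $|\kappa|$.
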